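# Reputation as a Cost Advantage: A Short Proof for Online Markets with Unlimited Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Huang, Başar, Liu, and Chen describe price competition among online sellers with different reputations and unlimited capacities. A large reputation gap produces a lasting monopoly, while patient sellers with close reputations can share the market. We give a short, self-contained proof. One change of variables turns the model into Bertrand competition with unequal costs, and one undercutting inequality then settles both existence and uniqueness of the single-slot equilibrium.

Read literally, parts of the original statements are false, so we prove them with corrections and justify each by a counterexample. The single-slot result needs an explicit condition on the price increment. Uniqueness of the whole price vector needs the convention that sellers without sales post their cost, and it needs continuous prices if the top reputation is tied. The market-sharing condition must count sellers who are exactly at the survival threshold.

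## I. Introduction

### A. Background and Motivation

A shopper on an online platform usually sees two things about a seller: a price and a reputation. A well-regarded seller can charge more than a rival and still win the sale, and each sale strengthens his reputation. It is natural to ask when this feedback leaves only one seller in business.

Ma et al. [1] answer this question in a game-theoretic model. We take their main result to be the description of the unlimited capacity market, which is their first listed contribution and consists of their Theorems 1–4. Its derivation passes through six lemmas, two corollaries, and eight appendices. Their separate limited capacity models are not treated here.

### B. Model and Problem Formulation

Sellers with a common unit cost post prices in each time slot. Buyers then choose where and how much to buy, and sales feed into future reputations. We address two questions.

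- *Single slot:* Which prices form a Nash equilibrium (NE), and in what sense is it unique?
- *Repeated play:* When does every subgame perfect Nash equilibrium (SPNE) give a monopoly, and when can several sellers make a profit?

### C. Solutions and Contributions

We measure quantity in reputation-weighted units. In these units all sellers offer the same good, and a higher reputation is just a lower cost.

- *Single-slot game.* Under a condition on the price increment (Assumption 1), the prices of [1] form an NE. It is the only pure NE in which sellers without sales post their cost, provided prices are continuous when the top reputation is tied (Theorem 1). The key inequality says that it pays to give up at most half of one's margin in order to more than double one's sales.
- *Monopoly market.* A large gap means that the leader's monopoly price lies below every rival's cost in the new units. In this case we find all SPNEs and show that the leader's reputation tends to one (Theorems 2 and 3).
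- *Multi-seller market.* Under Assumption 1, one incentive condition per seller sustains the shared prices of [1], when those prices are admissible (Theorem 4). It follows from the hypotheses of [1] unless a seller is exactly at the survival threshold, where the original statement can fail.

The four proofs rest on one elementary lemma. They use no result of [1], no joint profit maximization, and no one-step deviation principle.

Section II discusses earlier work, and Section III gives the model. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The appendices contain all proofs.

## II. Literature Review

### A. Price Competition with Unequal Costs

The tools used here are classical. Quality-adjusted prices and limit pricing by a quality leader appear in Grossman and Helpman [2]. A cost advantage large enough to permit monopoly pricing is Arrow's drastic innovation [3]. Undercutting is the textbook Bertrand argument [4].

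The difficulty of stating an exact equilibrium with unequal costs is also well known. Blume [5] resolves it with mixed strategies, Kartik [6] studies undominated equilibria, and Hasker [7] argues for discrete prices.

### B. Repeated Price Competition

Punishment by permanent reversion to a single-slot equilibrium is due to Friedman [8]. Miklós-Thal [9] studies collusion under unequal costs with more general punishments.

### C. Reputation in Online Markets

The closest work is [1] itself, and we know of no other proof of its theorems. That paper already shows that buyers rank sellers by the reputation-price ratio, and one of its appendices writes profit in terms of that ratio. The basic ideas of our three dynamic arguments are also there: the leader can secure his monopoly profit, only his transaction count grows, and a deviation is weighed against Friedman's punishment. Our contribution is to carry the classical reduction through the whole model, which shortens the derivation and exposes the corrections it needs.

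## III. System Model

### A. Buyers and Seller Reputation

There are $S\ge2$ sellers with unit cost $c>0$. Seller $s$ has a fixed rating $\omega_s>0$, accumulated transactions $X_s>0$, and reputation

$$r_s=\frac{\omega_sX_s}{\sum_i\omega_iX_i}.\tag{1}$$

We order the sellers so that $r_1\ge\dots\ge r_S$.

In each slot a random number of buyers arrives. This number is at least one and has a fixed distribution with finite mean. A buyer who takes $x\ge0$ units from seller $s$ at price $p_s$ receives

$$\rho\log(1+r_sx)-p_sx,\qquad \rho>0.$$

He chooses the best seller and amount, breaking ties between sellers uniformly. The chosen seller earns $(p_s-c)x$. After the slot, $X_s$ grows by the amount that seller $s$ sold.

A seller is *idle* if his expected sales are zero. We assume $\rho r_1>c$, since otherwise nothing can be sold at or above cost.

### B. Prices

Seller $s$ chooses from a set $P_s\subseteq[c,\max\{c,\rho r_s\}]$ containing $c$. The maximum keeps the interval $[c,\rho r_s]$ of [1] nonempty when a reputation becomes small. Define the leader's monopoly price and limit price by

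$$p^{\rm mon}=\sqrt{c\rho r_1},\qquad \ell=c\,r_1/r_2 .$$

We always assume $p^{\rm mon}\in P_1$. The *large gap* condition of [1] is

$$r_1>\rho r_2^2/c,\qquad\text{equivalently}\qquad p^{\rm mon}<\ell.\tag{2}$$

The competitive and multi-seller price profiles of [1] are

$$p_1^{\rm NE}=\max\{\min\{\ell-\varepsilon,\,p^{\rm mon}\},\,c\},\qquad p_s^{\rm NE}=c\quad(s\ge2),\tag{3}$$

$$p_s^{\rm MS}=\max\{r_s\sqrt{c\rho/r_1},\,c\}.\tag{4}$$

In [1], $\varepsilon>0$ is a sufficiently small minimum price increment. We make this precise as follows.

**Assumption 1.** If $r_1>r_2$, then:

(i) $\varepsilon\le(\ell-c)/2$, and every interval $[p-\varepsilon,p)\subseteq[c,\rho r_1]$ meets $P_1$.

(ii) If (2) holds, then $\varepsilon\le\ell-p^{\rm mon}$. Otherwise $\ell-\varepsilon$ is the highest price in $P_1$ below $\ell$.

For small $\varepsilon$, this holds for the grid of step $\varepsilon$ through $\ell$, with $c$ and $p^{\rm mon}$ added. It also holds for continuous prices when the gap is large or $r_1=r_2$.

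### C. Repeated Interaction

As in [1], sellers observe all past prices and plan as though the current reputations will never change. Seller $s$ discounts profit by $\delta_s\in[0,1)$. An SPNE always refers to this repeated game with reputations held fixed. Actual reputations are updated by (1) after each slot, and the sellers then plan again.

## IV. Unlimited Capacity Scenario

Our Theorems 1–4 correspond to the theorems with the same numbers in [1].

### A. Single-Slot Game Analysis

#### 1) Buyers' decisions

Define the normalized price, cost, demand, and profit by

$$y_s=\frac{p_s}{\rho r_s},\qquad a_s=\frac{c}{\rho r_s},\qquad D(y)=\max\Big\{\frac1y-1,\,0\Big\},\qquad f_s(y)=(y-a_s)D(y).$$

**Lemma 1.**

(a) *The sellers with the lowest $y_s$ share the buyers equally in expectation. Each buyer of seller $s$ takes $D(y_s)/r_s$ units and brings him profit $\rho f_s(y_s)$.*

(b) *If $a_s<1$, then $f_s$ strictly increases on $[a_s,\sqrt{a_s}]$ and strictly decreases on $[\sqrt{a_s},1]$.*

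(c) *If $a_s<\theta\le1$ and $(a_s+\theta)/2\le y<\theta$, then $f_s(y)>f_s(\theta)/2$.*

*Proof.* See Appendix A.

From now on we measure profit per arriving buyer and in units of $\rho$. The game is then Bertrand competition with demand $D$ and costs $a_1\le\dots\le a_S$. Put $m=\sqrt{a_1}$, so that $a_1<m<1$, and let $b$ be the normalized value of $p_1^{\rm NE}$. Direct substitution gives Table I.

**Table I. The model in normalized units**

| Original model | Normalized model |
|---|---|
| Leader's monopoly price $p^{\rm mon}$ | $m$ |
| Leader's limit price $\ell$ | $a_2$ |
| Large gap (2) | $m<a_2$ |
| Profile $\boldsymbol p^{\rm NE}$ | $(b,a_2,\dots,a_S)$ |
| Price $p_s^{\rm MS}$ | $\max\{m,a_s\}$ |
| $r_s$ above, at, or below $r_{\rm th}:=\sqrt{cr_1/\rho}$ | $a_s$ below, at, or above $m$ |

#### 2) Sellers' decisions

**Theorem 1.** *Under Assumption 1, $\boldsymbol p^{\rm NE}$ is an NE. Moreover:*

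(a) *If $r_1>r_2$, then in every pure NE only seller 1 sells.*

(b) *If $r_1=r_2$ and $P_1=P_2=[c,\rho r_1]$, then in every pure NE all sales are at price $c$.*

*In both cases, $\boldsymbol p^{\rm NE}$ is the only pure NE in which idle sellers post $c$.*

*Proof.* See Appendix B.

The convention on idle sellers is implicit in [1, Appendix B]. There, a losing seller keeps lowering his price until it reaches cost, even if this gains him nothing.

### B. Dynamic Game Analysis

#### 1) Monopoly market

**Theorem 2.** *Suppose (2) holds. For any discount factors, a strategy profile, possibly randomized, is an SPNE if and only if seller 1 posts $p^{\rm mon}$ after every history. All other sellers are then idle. Hence the only SPNE in which idle sellers post $c$ plays $(p^{\rm mon},c,\dots,c)$ after every history. Under Assumption 1, this vector is $\boldsymbol p^{\rm NE}$.*

*Proof.* See Appendix C.

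**Theorem 3.** *Suppose (2) holds in slot $t$, and from then on the prices in each slot come from an SPNE for the current reputations. Then (2) holds in all later slots, $r_1\to1$, and $r_s\to0$ for $s\ge2$.*

*Proof.* See Appendix D.

#### 2) Multi-seller market

The *trigger profile* plays $\boldsymbol p^{\rm MS}$ until someone deviates, and $\boldsymbol p^{\rm NE}$ forever after. Let $n$ be the number of sellers with $r_s\ge r_{\rm th}$. The profits from one served buyer under the two price profiles are

$$F_s=f_s(\max\{m,a_s\}),\qquad N_1=f_1(b),\qquad N_s=0\quad(s\ge2).$$

**Theorem 4.** *Suppose Assumption 1 holds and $p_s^{\rm MS}\in P_s$ for all $s$. The trigger profile is an SPNE if*

$$F_s/n\ \ge\ (1-\delta_s)F_s+\delta_sN_s\qquad\text{for all }s.\tag{5}$$

*Under $\boldsymbol p^{\rm MS}$, seller $s$ makes a positive profit exactly when $r_s>r_{\rm th}$, and he is idle when $r_s<r_{\rm th}$.*

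*Proof.* See Appendix E.

To compare this with [1], let $S_C$ count the sellers with $r_s>r_{\rm th}$, and let $S_L$ count those with $r_s=r_1$. The hypotheses there are $F_1/S_C\ge N_1/S_L$ and

$$\delta_s>\frac{S_C-1}{S_C}\cdot\frac{F_s}{F_s-N_s/S_L}.\tag{6}$$

We always have $N_s/S_L=N_s$, because $S_L>1$ forces $N_1=0$. Also $F_s\ge N_s$ by Lemma 1(b).

Suppose no seller is exactly at the threshold, so that $n=S_C$. When $F_s>N_s$, clearing the denominator in (6) gives (5) with strict inequality. When $F_s=N_s$, (6) is undefined. In that case either $F_s=0$, or $s=1$ and $n=1$, so (5) holds automatically. Thus Theorem 4 gives the original conclusion without assuming the first hypothesis separately.

## V. Counterexamples to the Literal Statements

Each example shows why one of the corrections is needed.

**Example 1 (Idle sellers).** Take $c=1$, $\rho=11$, $\boldsymbol r=(9/11,2/11)$, and continuous prices. Then (2) holds and $p^{\rm mon}=3$. For every $p_2\in[1,2]$, the vector $(3,p_2)$ is an NE, since seller 1 earns his monopoly profit and seller 2 cannot sell. Repeating it gives an SPNE. The unqualified uniqueness claims in Theorems 1 and 2 of [1] are therefore false.

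**Example 2 (Price increment).** Suppose $r_1>r_2$, (2) fails, and prices are continuous. For small $\varepsilon$, seller 1 gains by moving from $\ell-\varepsilon$ to $\ell-\varepsilon/2$, by Lemma 1(b). So $\boldsymbol p^{\rm NE}$ is not an NE.

**Example 3 (Tied leaders on a grid).** Take $c=1$, $\rho=8$, $\boldsymbol r=(1/2,1/2)$, and prices in steps of $0.01$. At $(1.01,1.01)$ both sellers make a positive profit, and every deviation earns zero. This is a second NE, and nobody is idle in it.

**Example 4 (A seller at the threshold).** Take $c=1$, $\rho=10$, $\boldsymbol r=(0.4,0.4,0.2)$, continuous prices, and $\delta_s=0.6$. Then $\boldsymbol p^{\rm MS}=(2,2,1)$, $S_C=2$, $F_1=F_2=1/4$, and all $N_s=0$. The hypotheses of [1] hold wherever they are defined, because $0.6>1/2$.

However, seller 3 ties with the leaders and takes a third of the buyers. Seller 1's discounted profit from conforming is $(1/12)/0.4=5/24$. Posting $1.6$ earns him $f_1(0.4)=0.225>5/24$ at once. So the trigger profile is not an SPNE.

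## VI. Conclusion

In the unlimited capacity model, reputation acts as a cost advantage. The monopoly condition and the survival threshold of [1] are then the same comparison, between a rival's normalized cost and the leader's normalized monopoly price. With the stated corrections, the four theorems follow from the shape of one profit function and one undercutting inequality.

## Appendix A. Proof of Lemma 1

(a) Put $z=r_sx$. The buyer's payoff becomes $\rho[\log(1+z)-y_sz]$, which is maximized at $z=D(y_s)$. For each $z>0$, a lower $y_s$ is strictly better, so any purchase is made at a lowest $y_s$. The seller earns $(p_s-c)x=\rho(y_s-a_s)z$.

(b) On $(a_s,1)$ we have $f_s'(y)=a_s/y^2-1$.

(c) Multiply $y-a_s\ge(\theta-a_s)/2>0$ by $D(y)>D(\theta)\ge0$. ∎

## Appendix B. Proof of Theorem 1

All prices here are normalized. The lowest price in any profile is at most $y_1\le1$.

*Case $a_1<a_2$.* By Assumption 1(i), for every $\theta\in[a_2,1]$ seller 1 has an admissible price $y<\theta$ with $\theta-y\le(a_2-a_1)/2\le(\theta-a_1)/2$. Lemma 1(c) gives

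$$f_1(y)>f_1(\theta)/2.\tag{7}$$

By Assumption 1(ii), either $b=m<a_2$, or $a_2\le m$ and $b$ is his highest admissible price below $a_2$. In both cases $a_1<b<1$, so $f_1(b)>0$. By Lemma 1(b), $b$ uniquely maximizes $f_1$ among his admissible prices below $a_2$.

Suppose the rivals post their costs. Seller 1 earns $f_1(y)$ at any $y<a_2$ and nothing above $a_2$. At $a_2$, if it is admissible, he earns at most $f_1(a_2)/2$, which is less than $f_1(b)$ by (7). So $b$ is his unique best reply. Since $b<a_2$, no rival can sell against it. Hence $\boldsymbol p^{\rm NE}$ is an NE.

Now take any pure NE, with lowest price $\theta$. If a rival posted $\theta$, then $\theta\ge a_2$, and seller 1 would earn at most $f_1(\theta)/2$. By (7) he would gain by undercutting. So seller 1 alone posts $\theta$, and all rivals are idle. If they post their costs, he must post $b$.

*Case $a_1=a_2$.* Here $b=a_1$. Under $\boldsymbol p^{\rm NE}$, each seller faces a rival posting $a_1$ and cannot sell above cost. So this profile is an NE.

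Let $P_1$ and $P_2$ be full intervals, and take any pure NE, with lowest price $\theta$. One of sellers 1 and 2 has at most half the buyers. If $\theta>a_1$, he gains by posting $(a_1+\theta)/2$, by Lemma 1(c). So $\theta=a_1$, and everyone who sells posts his cost. If idle sellers do so too, the profile is $\boldsymbol p^{\rm NE}$. ∎

## Appendix C. Proof of Theorem 2

Since $m<a_2$, posting $m$ earns seller 1 exactly $f_1(m)$ in a slot, whatever the rivals do. By Lemma 1(b), any other price earns strictly less.

After any history, always posting $m$ therefore attains his largest possible payoff, $f_1(m)/(1-\delta_1)$. A strategy that posts another price at that history with positive probability falls short. So every SPNE has him post $m$ after every history.

Conversely, if he does so, his strategy is optimal. Each rival is then idle and earns zero under every strategy, so the profile is an SPNE. ∎

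## Appendix D. Proof of Theorem 3

In a slot where (2) holds, only $X_1$ grows, by Theorem 2. By (1), $r_1$ rises and every other reputation falls, so (2) holds in the next slot.

As $r_1$ rises, $m$ falls. Since $r_1\le1$, every buyer from slot $t$ on takes $D(m)/r_1\ge D(m[t])>0$ units, where $m[t]$ is the value of $m$ in slot $t$. Each slot has a buyer, so $X_1\to\infty$ while the other $X_s$ stay fixed. The limits follow from (1). The same conclusion holds if $X_s$ counts buyers instead of units. ∎

## Appendix E. Proof of Theorem 4

Under $\boldsymbol p^{\rm MS}$, the $n$ sellers with $a_s\le m$ post $m$, and the others are idle. So seller $s$ earns $F_s/n$ per slot, which is positive exactly when $a_s<m$.

After a deviation, the profile repeats a single-slot NE regardless of further play. Nobody can gain in such a subgame.

Against $\boldsymbol p^{\rm MS}$, no price earns seller $s$ more than $F_s$ in one slot. For seller 1, this is because $m$ maximizes $f_1$. Any other seller must post at most $m$ to sell. If $a_s\ge m$, this yields no profit. If $a_s<m$, then $f_s$ increases on $[a_s,m]$, because $m\le\sqrt{a_s}$.

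Counted from the slot of his first deviation, a seller therefore earns at most $F_s+\delta_sN_s/(1-\delta_s)$. Conforming earns $F_s/[n(1-\delta_s)]$, which is at least as much by (5). ∎
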